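# Zeroth-Order Fine-Tuning without Identifying the Dominant Subspace: The Ambient Dimension Is Only an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients in language-model fine-tuning put much of their energy in a few singular directions, and recent zeroth-order (ZO) methods try to identify these directions. We ask what identification buys. Suppose that the top $r$ singular values of the $m\times n$ gradient carry any fixed fraction of its energy, with singular subspaces that move freely. We give a variant of MeZO that uses only isotropic Gaussian perturbations, ignores the matrix structure, and finds an $\varepsilon$-stationary point with

$$O\Big(\big(1+\sigma^2/\varepsilon^2\big)\big(r(m+n)LH/\varepsilon^2+mn\log(mn)\big)\Big)$$

queries. Here $L$ is the smoothness, $H$ the initial gap and $\sigma^2$ the minibatch variance. The first term is the rate obtained by recomputing the dominant subspace at every step. The dimension $mn$, which multiplies the classical bound, is paid only once. Up to the logarithm, every rotation-equivariant method must pay it.

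The upper bound follows from a theorem with no structural assumption: on every smooth objective, isotropic search at constant temperature makes the dominant part of the gradient small.

## 1 Introduction

ZO methods such as MeZO [2] fine-tune large language models (LLMs) with the memory footprint of inference. Their weakness is dimension. For a weight matrix with $d=mn$ entries, the classical analysis needs of order $d\,(LH/\varepsilon^2)(1+\sigma^2/\varepsilon^2)$ queries to reach gradient norm $\varepsilon$ [3, 4].

LLM gradients are observed to be approximately low rank, which has motivated perturbations in random low-rank subspaces [5, 6]. Fang, Jin, Chang and Gu [1] argue that random subspaces miss the dominant singular directions. Their method, AHZO, estimates those directions from past updates. Its convergence bound contains noise and misalignment terms that do not vanish with the number of steps. This leaves the underlying question open: **must the dominant subspace be identified in order to replace $mn$ by $r(m+n)$?**

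There is good reason to expect so. The part of the gradient outside the dominant subspace, which we call the tail, can point anywhere. If its relative size $\delta$ is a constant, the Hessian trace can be of order $Lmn$. An isotropic step long enough to achieve the low-rank rate can then increase the loss.

We show that the total effect of the tail is nevertheless bounded. It can raise the loss only by drawing on the entropy gained by the iterate, and this grows like $d$ times the logarithm of time. Our contributions are as follows.

- **A guarantee for every smooth objective.** We propose isothermal ZO (IZO), a multi-query MeZO step whose isotropic noise is topped up to a fixed level. It bounds the top-$r$ energy of the gradient with no assumption on ranks, spectral gaps, subspace drift or Hessian trace (Theorem 1).
- **An additive dimension cost.** If the dominant subspace holds a fixed share of the energy on average over the iterates, IZO attains the low-rank rate plus one additive term (Corollary 1). With tails of relative size $\delta$, the $mn$ in that term improves to $r(m+n)+\delta^2mn$.
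- **A lower bound for the additive term.** Rotation-equivariant and random-subspace methods need $\Omega(\delta^2mn)$ queries (Theorem 2). Identification removes this term (Proposition 1).

Table 1: Query bounds for $\sigma=0$, with $\kappa=LH/\varepsilon^2$ and $\Lambda=3r(m+n)+\delta^2mn$.

| Method | Uses matrix structure | Tail allowed | Queries |
|---|---|---|---|
| ZO-SGD [3, 4] | no | any | $O(mn\,\kappa)$ |
| Matrix sensing [7] | yes | $\delta^2\lesssim r/\min(m,n)$ | $O(r(m+n)\kappa)$ |
| Truncated SVD (Proposition 1) | yes | $1-\delta^2=\Omega(1)$ | $O(r(m+n)\kappa)$ |
| **IZO (Corollary 1)** | **no** | $1-\delta^2=\Omega(1)$ | $O(r(m+n)\kappa+\Lambda\log\Lambda)$ |
| Any equivariant method (Theorem 2) | no | $\delta$ | $\Omega(\delta^2mn)$ |

## 2 Related Work

**Low-rank ZO fine-tuning.** LOZO [5] and SubZero [6] sample their subspaces at random. AHZO [1] uses past updates, and StructZO [8] uses activations. The closest guarantee is due to Allen et al. [7], who recover the gradient by matrix sensing. They obtain the factor $r(m+n)$ for noiseless queries when $\delta^2\lesssim r/\min(m,n)$. ZORO [9] is an analogue for sparse gradients. Jin et al. [10] observe experimentally that gradient-informed subspaces help early on and that random subspaces later catch up, which agrees qualitatively with our results.

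**Dimension-free analyses.** Isotropic ZO methods avoid the factor $d$ when the Hessian has small trace or trace norm [2, 11, 12, 13]. The Gaussian width of the set of gradients has also been used as a complexity measure [14]. In our setting both the normalized trace and the squared width can be of order $d$.

**Langevin dynamics.** We use the interpolation method of Vempala and Wibisono [15], and the idea of Balasubramanian et al. [16] that dissipation of free energy controls Fisher information without convexity. Measuring entropy against Brownian motion follows Föllmer [17]. ZO Langevin samplers appear in [16, 18], with polynomial dimension factors.

The Euclidean case of our Lemma 3 is, up to constants, an inequality of Chewi et al. [19]. At equilibrium that lemma is related to the known sub-Gaussianity of the gradient under a Gibbs measure; see [20]. Its proof uses Gaussian smoothing of a convex potential, as in [21].

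## 3 Preliminaries

### 3.1 ZO queries

We minimize $F(W)=\mathbb E_\xi f(W;\xi)$ over $W\in\mathbb R^d$, and write $|\cdot|$ for the Euclidean (Frobenius) norm. The letter $Z$, with any decoration, denotes a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants.

A *query* draws a fresh $\xi$ and evaluates $f(\cdot;\xi)$ at two points. It therefore gives

$$\partial^\mu_Zf(W;\xi)=\frac{f(W+\mu Z;\xi)-f(W-\mu Z;\xi)}{2\mu}.$$

We also count the limit $\partial^0_Zf=\langle\nabla f(W;\xi),Z\rangle$ as one query. Upper bounds are stated for $\mu=0$, and Remark 2 transfers them to IZO with $\mu>0$.

### 3.2 Dominant part and tail

A *structure* is a closed set $\mathcal C\subseteq\mathbb R^d$ that contains a nonzero vector and is invariant under multiplication by real scalars. Let $\Pi G$ be a nearest point to $G$ in $\mathcal C$, chosen measurably. Put

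$$\|G\|=\max\{\langle Y,G\rangle:Y\in\mathcal C,\ |Y|\le1\},\qquad \omega^2=\mathbb E\|Z\|^2 .$$

Then $\|\cdot\|$ is a seminorm bounded by $|\cdot|$. Optimizing along each line in $\mathcal C$ gives

$$|\Pi G|^2=\langle\Pi G,G\rangle=\|G\|^2,\qquad |G-\Pi G|^2=|G|^2-\|G\|^2,\qquad \langle\Pi G,Y\rangle\le\|G\|\,\|Y\|. \tag{1}$$

Throughout, $D$ is any number with $D\ge\max\{\omega^2,\sqrt d,4\}$.

The main example is the set of $m\times n$ matrices of rank at most $r$. Here $\Pi$ is the truncated SVD, and $\|G\|^2=\sum_{i\le r}s_i(G)^2$ is the energy in the optimal gradient subspace of [1]. Since $\mathbb E s_1(Z)^2\le(\sqrt m+\sqrt n)^2+1$, we may take

$$D=3r(m+n).$$

For several layers, each truncated to rank $r$, we may take $D=3r\sum_\ell(m_\ell+n_\ell)$.

We say that $F$ has *tail at most $\delta$* if $|\nabla F(W)-\Pi\nabla F(W)|\le\delta|\nabla F(W)|$ for all $W$. **Every $F$ has tail at most $1$.**

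## 4 Methods

### 4.1 The limitations of the descent lemma

MeZO moves along $-\partial_Zf\cdot Z$. This direction is the negative gradient plus nearly isotropic noise, whose squared norm is about $d(|\nabla F|^2+\sigma^2)$. The descent lemma charges $L$ times the squared noise at every step, and so requires a learning rate $\eta\lesssim1/(Ld)$. We want $\eta=1/(LD)$.

For a single step the descent lemma is essentially right. The objective in Appendix A.3 has tail at most $\delta$ for rank one. Yet for $\sigma=0$ its Hessian trace at the starting point is of order $\delta Ld$. Any improvement must come from averaging over the trajectory.

### 4.2 Holding the temperature constant

If the isotropic noise has a fixed variance, the iterates approximate a Langevin diffusion at a fixed temperature $\tau$. The natural potential is then the loss minus $\tau$ times the entropy.

Its decrease forces $\nabla F$ to be close to $-\tau\nabla\log p$, where $p$ is the density of the iterate. We show that a Lipschitz gradient field with this property has dominant energy $O(L\tau\omega^2)$, however large its tail is. The truncated SVD appears in this argument only as a test function.

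### 4.3 Algorithmic design of IZO

The noise level of MeZO varies with the gradient. IZO averages queries until this level is at most $v$, and then adds noise to bring it to exactly $\sqrt2\,v$.

**Algorithm 1 (IZO).** Input: $W_0$, learning rate $\eta$, noise level $v$, number of rounds $K$, and $\sigma,\mu$.

1. Set $W_1=W_0+\sqrt2\,\eta vZ$ and $N_0=\max\{2,\lceil\sigma^2/v^2\rceil\}$.
2. For $k=1,\dots,K$:
   - For $i=1,2,\dots$, draw fresh $Z_i$, $\xi_i$ and $\chi_i\sim\mathcal N(0,1)$, and set $\phi_i=\partial^\mu_{Z_i}f(W_k;\xi_i)+v\chi_i$.
   - Stop at the first $N\ge N_0$ for which $s^2:=N^{-2}\sum_{i\le N}\phi_i^2\le v^2$.
   - With a fresh $Z$, set
$$W_{k+1}=W_k-\eta\Big(\frac1N\sum_{i\le N}\phi_iZ_i+\sqrt{2v^2-s^2}\,Z\Big).\tag{2}$$
3. Output $\widehat W=W_k$ for a uniformly random $k\in\{1,\dots,K\}$.

As in MeZO, directions can be regenerated from seeds, and the output index can be drawn in advance. Apart from the weights, IZO stores only the scalars and seeds of the current round. It never uses $\mathcal C$.

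## 5 Convergence Analysis

We work under the three assumptions of [1].

**Assumption 1 (Smoothness).** Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Variance).** $\mathbb E\nabla f(W;\xi)=\nabla F(W)$ and $\mathbb E|\nabla f(W;\xi)-\nabla F(W)|^2\le\sigma^2$.

**Assumption 3 (Initial gap).** $F(W_0)-\inf F\le H$.

All proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, run IZO with $\eta=1/(LD)$, where $D\ge\max\{\sqrt d,4\}$. Let $\mathcal C$ be any structure with $\omega^2\le D$, and let $F$ have tail at most $\delta\in[0,1]$. Put $\Lambda=D+\delta^2d$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(W_k)\|^2\le C\Big(\frac{LHD}{K}+v^2+v^2\,\frac{\Lambda\log(K+1)}{K}\Big).\tag{3}$$

*The expected number of queries is at most $C\sum_{k\le K}\big(1+(\sigma^2+\mathbb E|\nabla F(W_k)|^2)/v^2\big)$.*

With $\delta=1$, Theorem 1 applies to every smooth objective. One run satisfies (3) for all structures with $\omega^2\le D$. These include low rank after an unknown orthogonal change of coordinates, and sparsity in an unknown basis.

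**Corollary 1 (The dimension is additive).** *Let $\theta\in(0,1]$. In Theorem 1, take $v^2=c\,\theta\varepsilon^2$ and $K=\lceil LHD/v^2+\Lambda\log\Lambda\rceil$. Suppose that*

$$\sum_{k\le K}\mathbb E\|\nabla F(W_k)\|^2\ge\theta\sum_{k\le K}\mathbb E|\nabla F(W_k)|^2.\tag{4}$$

*Then $\mathbb E|\nabla F(\widehat W)|^2\le\varepsilon^2$, and the expected number of queries is at most*

$$C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\frac{D\,LH}{\theta^2\varepsilon^2}+\frac{\Lambda\log\Lambda}{\theta}\Big).\tag{5}$$

*If $\delta<1$, condition (4) holds automatically with $\theta=1-\delta^2$.*

**Remark 1 (Only the visited gradients matter).** With $\delta=1$, the only structural hypothesis is (4), an average over the iterates. The tail may carry most of the energy. For example, if the visited gradients have stable rank at most $\varrho$, then (5) holds with $D=3(m+n)$ and $\theta=1/\varrho$.

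**Remark 2 (Finite differences).** Assumption 1 gives $|\partial^\mu_Zf-\partial^0_Zf|\le L\mu|Z|^2/2$. Because of the term $v\chi_i$, the two versions of $\phi_i$ can be coupled to agree except with probability $L\mu d/v$. The runs with $\mu>0$ and $\mu=0$ therefore coincide except with probability $\bar QL\mu d/v$, where $\bar Q$ is the bound (5). This is the only use of smoothness of the individual samples in our upper bounds.

The same separation holds for the loss itself under the Polyak–Łojasiewicz condition.

**Corollary 2.** *Suppose also that $\sigma=0$, that $\theta=1-\delta^2>0$, and that $|\nabla F|^2\ge2\lambda(F-\inf F)$. Then IZO with restarts reaches expected gap $2^{-J}H$ in*

$$O\Big(J\Big(\frac{DL}{\theta^2\lambda}+\frac{\Lambda\log\Lambda}{\theta}\Big)\Big)$$

*expected queries.*

## 6 What Identification Buys

For comparison, consider the method that estimates the dominant subspace afresh at every step:

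$$W_{k+1}=W_k-\frac1L\,\Pi\Big(\frac1N\sum_{i\le N}\partial^0_{Z_i}f(W_k;\xi_i)\,Z_i\Big).\tag{6}$$

Its analysis is a routine use of spectral truncation, in the spirit of [22].

**Proposition 1.** *Under Assumptions 1–3, let $F$ have tail at most $\delta<1$, put $\theta=1-\delta^2$, and let $LH\ge\varepsilon^2$. For a suitable $N$, a uniformly random iterate of (6) satisfies $\mathbb E|\nabla F|^2\le\varepsilon^2$ after $C(1+\sigma^2/\varepsilon^2)DLH/(\theta^2\varepsilon^2)$ queries.*

This is the first term of (5), including its dependence on $\theta$. We now show that methods which do not identify the subspace must pay the second term.

Take $W_0=0$. A method is *equivariant* if, for every orthogonal map $O$ of $\mathbb R^d$, its run on $f(O^\top\cdot\,;\xi)$ is distributed as $O$ applied to its run on $f$. MeZO and IZO are equivariant. The definition puts no limit on memory or adaptivity.

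**Theorem 2.** *Let $\mathcal C$ be the $m\times n$ matrices of rank at most $r$. Let $\delta\in(0,1)$, $\delta^2mn\ge16$ and $LH\ge44(\varepsilon^2+\sigma^2)$. Suppose that a method outputs a point with $|\nabla F|<2\varepsilon$ with probability at least $1/2$ on every objective that satisfies Assumptions 1–3 and has tail at most $\delta$.*

*(a) If the method is equivariant and makes at most $Q$ queries, then*

$$Q\ge\frac{\delta^2mn}{32}\Big(1+\frac{\sigma^2}{36\varepsilon^2}\Big).$$

*(b) If its output lies in a subspace of dimension at most $Q$ drawn independently of $f$, then $Q\ge\delta^2mn/8$.*

Part (b) covers $Q$ steps of LOZO or SubZero with any learning rates.

**Remark 3 (Two regimes).** Fix $\delta\in(0,1)$. By Markov's inequality, IZO stopped after four times its expected number of queries meets the success requirement of Theorem 2.

- If $LH/\varepsilon^2\lesssim\min(m,n)/r$, the optimal equivariant complexity is $mn(1+\sigma^2/\varepsilon^2)$ up to a logarithm, under the hypotheses of Theorem 2. Identification then saves a factor of order at least $\min(m,n)\varepsilon^2/(rLH)$.
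- If $LH/\varepsilon^2\gtrsim\min(m,n)\log(mn)/r$, IZO matches Proposition 1 up to a constant.

## 7 Conclusion

Approximately low-rank gradients reduce the leading dimension factor of ZO optimization from $mn$ to $r(m+n)$, even for a method that never identifies a subspace. This holds when the subspace moves freely and the tail carries a constant share of the energy. The price of ignoring the structure is a single additive term of order $\delta^2mn$, up to a logarithm and the noise factor.

## A Convergence Analysis

### A.1 Lemmas

**Lemma 1 (A round is an inexact Langevin step).** *Fix $W_k$, and put $g=\nabla F(W_k)$ and $\Gamma^2=|g|^2+\sigma^2+v^2$. The vector in parentheses in (2) has the law of*

$$g+e+v(Z'+Z''),$$

*where $Z''$ is independent of $(e,Z')$ and $\mathbb E|e|^2\le Cv^2$. Moreover, $\mathbb EN\le C\Gamma^2/v^2$.*

*Proof.* **Number of queries.** The $\phi_i$ are i.i.d. with $\mathbb E\phi_i^2\le\Gamma^2$. Let $N'=\min(N,j)$ with $j\ge N_0$. If $N'>N_0$, the stopping test failed at $N'-1$. Hence in all cases

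$$(N'-1)^2v^2\le N_0^2v^2+\sum_{i\le N'}\phi_i^2.$$

Wald's identity and Jensen's inequality give $(\mathbb EN'-1)^2\le N_0^2+(\Gamma^2/v^2)\mathbb EN'$. Thus $\mathbb EN'\le N_0+2+\Gamma^2/v^2$. Now let $j\to\infty$.

**Decomposition.** Write $g_i=\nabla f(W_k;\xi_i)=|g_i|u_i$, where $u_i$ is a unit vector depending only on $\xi_i$. Put $\zeta_i=\langle u_i,Z_i\rangle$, draw fresh $\zeta_i'\sim\mathcal N(0,1)$, and set

$$Z_i'=Z_i+(\zeta_i'-\zeta_i)u_i,\qquad Y_i=\phi_i(\zeta_i-\zeta_i')u_i.$$

Then $\phi_iZ_i=Y_i+\phi_iZ_i'$.

Condition on all $(\xi_i,\zeta_i,\chi_i)$. This fixes $\phi_i=|g_i|\zeta_i+v\chi_i$, $N$ and $s$, while the $Z_i'$ remain independent standard Gaussians. So $N^{-1}\sum_{i\le N}\phi_iZ_i'$ is conditionally $\mathcal N(0,s^2I)$.

Split the added noise into conditionally independent parts of variance $v^2-s^2$ and $v^2$. The first part completes this sum to $vZ'$, and the second is $vZ''$. The remainder is $e=\bar Y_N-g$, where $\bar Y_j=j^{-1}\sum_{i\le j}Y_i$.

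**Late stopping.** The $Y_i$ are i.i.d. with mean $g$, and $\mathbb E|Y_i|^2=4\mathbb E|g_i|^2+2v^2\le4\Gamma^2$. Let $j_1=\max\{N_0,\lceil|g|^2/(144v^2)\rceil\}$, so that $j_1\ge c\Gamma^2/v^2$. Doob's inequality for the reverse martingale $\bar Y_j$ gives

$$\mathbb E\big[|e|^2;N\ge j_1\big]\le\mathbb E\sup_{j\ge j_1}|\bar Y_j-g|^2\le16\Gamma^2/j_1\le Cv^2.$$

**Early stopping.** Let $N_0\le j<j_1$ and $x=\sqrt j\,v/|g|$, so that $x\le1/12$. Since $\sigma^2\le jv^2$, Chebyshev's inequality gives $\mathbb P(|g_i|<|g|/2)\le4x^2$. Given $g_i$, the variable $\phi_i$ is a centered Gaussian of variance at least $|g_i|^2$. Therefore

$$\mathbb E\exp\big(-\phi_i^2/(jv^2)\big)\le4x^2+\sqrt2\,x\le2x.$$

By Markov's inequality, and since $j\ge2$,

$$\mathbb P(N=j)\le\mathbb P\Big(\sum_{i\le j}\phi_i^2\le j^2v^2\Big)\le(6x)^j\le144x^2\,2^{-j}\le2^{-j}.$$

On $\{N=j\}$, Cauchy–Schwarz gives $|\bar Y_j|^2\le v^2\sum_{i\le j}(\zeta_i-\zeta_i')^2$. The last sum has $L^2$ norm at most $4j$. Hence

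$$\mathbb E\big[|e|^2;N=j\big]\le288\,jv^22^{-j}+8jv^22^{-j/2}.$$

These terms sum to at most $Cv^2$. ∎

**Interpolation.** Set $\tau=\eta v^2$, $T=(K+1)\eta$ and $\ell=\log(K+1)$. Lemma 1 lets us realize the iterates as $W_k=X_{k\eta}$, where

$$X_t=W_0-A_t+\sqrt{2\tau}\,B_t,\qquad A_t=\int_0^tb_{t'}\,dt',$$

and $B$ is a standard Brownian motion. The drift is defined as follows.

- On $[0,\eta)$, let $b_t=0$.
- On the first half of $[k\eta,(k+1)\eta)$, let $b_t=\nabla F(W_k)$. The increment of $\sqrt{2\tau}B$ over this half has covariance $\eta^2v^2I$. Call it $-\eta vZ'$.
- At the midpoint, draw $e_k$ from its conditional law given $(W_k,Z')$ in Lemma 1.
- On the second half, let $b_t=\nabla F(W_k)+2e_k$. The increment over this half is $-\eta vZ''$.

Thus $b$ is adapted, square integrable, and constant on each half-interval. Write $\rho_t=b_t-\nabla F(X_t)$. All time integrals below are over $[\eta,T]$.

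**Lemma 2 (Discretization error).** *We have $\mathbb EF(W_1)\le F(W_0)+\tau D$ and*

$$\mathcal E:=\int\mathbb E\Big(|\rho_t|^2+|\nabla F(X_t)-\nabla F(W_{\lfloor t/\eta\rfloor})|^2\Big)dt\le C(H+\eta Kv^2).$$

*Proof.* By smoothness, $\mathbb EF(W_1)-F(W_0)\le L\eta^2v^2d=\tau d/D\le\tau D$.

Let $g_k=\nabla F(W_k)$. Lemma 1, the descent lemma and $L\eta=1/D\le1/4$ give

$$\mathbb EF(W_{k+1})\le\mathbb EF(W_k)-\tfrac38\eta\,\mathbb E|g_k|^2+C\eta v^2(1+d/D).$$

Summing over $k$,

$$\eta\sum_{k\le K}\mathbb E|g_k|^2\le C\big(H+\eta Kv^2(1+d/D)\big).$$

Within round $k$ we have $\mathbb E|X_t-W_k|^2\le C\eta^2(\mathbb E|g_k|^2+v^2d)$. Hence

$$\mathbb E|\nabla F(X_t)-g_k|^2\le CD^{-2}\big(\mathbb E|g_k|^2+v^2d\big).$$

Also $|\rho_t|\le2|e_k|+|\nabla F(X_t)-g_k|$. Integrate and use $d\le D^2$. ∎

The next lemma is where $\omega^2$ replaces $d$. Suppose that $X=X'+s'Z$, where $s'>0$ and $X'$ is square integrable and independent of $Z$. Let $p$ be the density of $X$, and put

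$$S=-\tau\nabla\log p(X)=(\tau/s')\,\mathbb E[Z\mid X].$$

Gaussian integration by parts gives

$$\mathbb E\langle\Psi(X),S\rangle=\tau\,\mathbb E\operatorname{div}\Psi(X)\tag{7}$$

for every locally Lipschitz field $\Psi$ that grows at most linearly together with its derivative.

**Lemma 3 (A gradient close to a score has a small dominant part).** *For such $X$,*

$$\big(\mathbb E\|\nabla F(X)\|^2\big)^{1/2}\le2\omega\sqrt{L\tau}+\big(\mathbb E\|\nabla F(X)-S\|^2\big)^{1/2}.$$

*Proof.* Let $\alpha=\sqrt{L\tau}$, and define

$$\beta(y)=\big(\mathbb E\|y+\alpha Z\|^2\big)^{1/2},\qquad\psi=\beta^2/2.$$

The function $\psi$ is smooth and convex, and $\beta(y)\ge\|y\|$ by Jensen's inequality.

We have $\frac12\|w\|^2=\max_{Y\in\mathcal C}(\langle Y,w\rangle-\frac12|Y|^2)$, with the maximum attained at $\Pi w$. So $\Pi w$ is a subgradient of $\frac12\|\cdot\|^2$ at $w$. It follows that

$$\nabla\psi(y)=\mathbb E\,\Pi(y+\alpha Z),\qquad\Delta\psi(y)=\alpha^{-1}\mathbb E\langle\Pi(y+\alpha Z),Z\rangle.$$

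By (1) and Cauchy–Schwarz, for every $z$,

$$\langle\nabla\psi(y),z\rangle\le\beta(y)\|z\|,\qquad\langle\nabla\psi(y),y\rangle\ge\beta(y)^2-\alpha\omega\beta(y),\qquad\Delta\psi(y)\le\omega\beta(y)/\alpha.$$

Take $\Psi=\nabla\psi\circ\nabla F$. Since $\nabla^2\psi\succeq0$, and $\nabla^2F\preceq LI$ almost everywhere,

$$\operatorname{div}\Psi=\operatorname{tr}\big(\nabla^2\psi(\nabla F)\,\nabla^2F\big)\le L\omega\beta(\nabla F)/\alpha.$$

Write $\beta=\beta(\nabla F(X))$. By (7),

$$\mathbb E\beta^2-\alpha\omega\,\mathbb E\beta\le\mathbb E\langle\Psi,\nabla F-S\rangle+\tau\,\mathbb E\operatorname{div}\Psi\le\mathbb E\big[\beta\|\nabla F-S\|\big]+\alpha\omega\,\mathbb E\beta.$$

Apply Cauchy–Schwarz and divide by $(\mathbb E\beta^2)^{1/2}$. ∎

Let $p_t$ be the density of $X_t$, and define

$$S_t=-\tau\nabla\log p_t(X_t),\qquad q_t=\frac{X_t-W_0}{2t},\qquad R_t=\nabla F(X_t)+q_t-S_t.$$

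We split $q_t=M_t-P_t$ into its noise and drift parts:

$$M_t=\sqrt{\tau/2}\;\frac{B_t}{t}\sim\mathcal N\Big(0,\frac{\tau}{2t}I\Big),\qquad P_t=\frac{A_t}{2t}.$$

**Lemma 4 (Dissipation).** *Let $\mathcal R=\int\mathbb E(|R_t|^2+|P_t|^2)\,dt$ and $\mathcal I=\int\mathbb E\langle\nabla F(X_t),M_t\rangle\,dt$. Then*

$$\tfrac12\mathcal R+T\,\mathbb E|P_T|^2\le H+\tau D+\mathcal E+\mathcal I.\tag{8}$$

*Proof.* Let $\gamma_t=\mathcal N(W_0,2\tau tI)$, and consider the potential

$$\Phi(t)=\mathbb EF(X_t)+\tau\,\mathrm{KL}(p_t\,\|\,\gamma_t).$$

Since $p_\eta=\gamma_\eta$, Lemma 2 gives $\Phi(\eta)-\Phi(T)\le H+\tau D$.

On a half-interval $(t_0,t_1]$ we have

$$X_t=X_{t_0}-(t-t_0)b+\sqrt{2\tau(t-t_0)}\,Z,$$

with $Z$ independent of $(X_{t_0},b)$. So $p_t$ is a Gaussian convolution with locally bounded Fisher information. It solves the continuity equation with square-integrable velocity $\mathbb E[S_t-b\mid X_t]$.

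Along such a curve the entropy is locally absolutely continuous, and its derivative is the expected inner product of $\nabla\log p_t$ with the velocity [23, §10.1.2 and §10.4]. This gives the second identity below. The other two follow by direct differentiation:

$$\frac{d}{dt}\mathbb EF(X_t)=\mathbb E\langle\nabla F,S-b\rangle,\qquad\tau\frac{d}{dt}\int_{\mathbb R^d}p_t\log p_t=-\mathbb E\langle S,S-b\rangle,$$

$$\frac{d}{dt}\frac{\mathbb E|X_t-W_0|^2}{4t}=\mathbb E\langle q,S-b\rangle-\mathbb E|q|^2.$$

The normalizing constant of $\gamma_t$ contributes $\tau d/(2t)$ to $\Phi'$, which equals $\mathbb E\langle q,S\rangle$ by (7). Adding the four terms and substituting $b=\nabla F+\rho$ gives

$$\Phi'=-\mathbb E\langle R,R+\rho\rangle+\mathbb E\langle\nabla F,q\rangle.\tag{9}$$

The potential has no upward jump at $t_0$. Indeed, the chain rule and convexity of relative entropy give

$$\mathrm{KL}(p_t\|\gamma_t)\le\mathrm{KL}(p_{t_0}\|\gamma_{t_0})+\frac{(t-t_0)\,\mathbb E|b|^2}{4\tau}.$$

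Hence $\Phi(T)-\Phi(\eta)$ is at most the integral of (9).

Next, $\langle\nabla F,q\rangle=\langle\nabla F,M\rangle-\langle b,P\rangle+\langle\rho,P\rangle$. Since $A_\eta=0$, integration by parts yields

$$\int\langle b_t,P_t\rangle\,dt=\int\frac{d|A_t|^2}{4t}=T|P_T|^2+\int|P_t|^2\,dt.$$

Finally, $\langle\rho,P-R\rangle\le|\rho|^2+\frac12(|R|^2+|P|^2)$. Combining these relations proves (8). ∎

### A.2 Upper bounds

**Proof of Theorem 1.** Let $\mathcal A=\int\mathbb E\|\nabla F(X_t)\|^2dt$. Both $\mathcal A$ and $\mathcal I$ are finite, so $\mathcal R$ is finite by (8).

We have $\nabla F(X_t)-S_t=R_t+P_t-M_t$. Moreover, $L\tau\omega^2=v^2\omega^2/D\le v^2$ and $\mathbb E\|M_t\|^2\le\tau D/(2t)$. Squaring Lemma 3 and integrating gives

$$\mathcal A\le16\eta Kv^2+4\mathcal R+2\tau D\ell.\tag{10}$$

It remains to bound $\mathcal I$.

*Case $\delta^2\le1/2$.* By (1), $|\nabla F|\le\sqrt2\,\|\nabla F\|$. Splitting $\nabla F$ into its dominant part and its tail gives

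$$\langle\nabla F,M\rangle\le\|\nabla F\|\big(\|M\|+\sqrt2\,\delta|M|\big).$$

By Cauchy–Schwarz, $\mathcal I\le(2\mathcal A\,\tau\Lambda\ell)^{1/2}\le\mathcal A/16+8\tau\Lambda\ell$. Substitute this into (8) and then into (10). The resulting term $\mathcal A/2$ moves to the left side, and we obtain

$$\mathcal A\le C\big(H+\mathcal E+\eta Kv^2+\tau\Lambda\ell\big).\tag{11}$$

*Case $\delta^2>1/2$.* Here $d\le2\Lambda$, and we use no information about the tail. We have $dM_t=-M_t\,dt/t+\sqrt{\tau/2}\,dB_t/t$, and $A$ is adapted with finite variation. The product rule for $\langle A_t,M_t\rangle$ therefore gives

$$\int\mathbb E\langle b_t,M_t\rangle\,dt=2T\,\mathbb E\langle P_T,M_T\rangle+2\int\mathbb E\langle P_t,M_t\rangle\,dt.$$

Now $T\,\mathbb E|M_T|^2=\tau d/2$ and $\int\mathbb E|M_t|^2dt=\tau d\ell/2$. Using $\nabla F=b-\rho$ and Young's inequality,

$$\mathcal I\le T\,\mathbb E|P_T|^2+\tfrac14\mathcal R+\mathcal E+C\tau d\ell.$$

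The first two terms are absorbed by the left side of (8). Thus $\mathcal R\le C(H+\mathcal E+\tau\Lambda\ell)$, and (10) again gives (11).

In both cases,

$$\eta\sum_{k\le K}\mathbb E\|\nabla F(W_k)\|^2\le2\mathcal A+2\mathcal E.$$

Apply (11) and Lemma 2, and divide by $\eta K$. Since $\eta=1/(LD)$ and $\tau=\eta v^2$, this is (3). The query count follows from Lemma 1. ∎

**Proof of Corollary 1.** The function $\log(K+1)/K$ is decreasing, and $1+\Lambda\log\Lambda\le\Lambda^2$. Hence $\Lambda\log(K+1)/K\le2$. The right side of (3) is then at most $4Cv^2$, which is at most $\theta\varepsilon^2$ for small $c$.

By (4), $\mathbb E|\nabla F(\widehat W)|^2\le\varepsilon^2$. The expected number of queries is at most $CK(1+(\sigma^2+\varepsilon^2)/v^2)$, which gives (5). The last claim follows from (1). ∎

**Proof of Corollary 2.** The bound (3) is affine in $H$. By conditioning, it also holds for a random starting point with expected gap at most $H$, and so does Corollary 1.

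In stage $j=0,\dots,J-1$, apply Corollary 1 with gap $H_j=2^{-j}H$ and $\varepsilon^2=\lambda H_j$. The output has expected gap at most $\varepsilon^2/(2\lambda)=H_{j+1}$. Sum (5) over the stages. ∎

**Proof of Proposition 1.** Let $g=\nabla F(W_k)$, let $\hat g$ be the average in (6), and put $\nu=\|\hat g-g\|$. The decomposition in Lemma 1, with $N$ fixed and without the $\chi_i$, gives

$$\mathbb E\nu^2\le2(4+\omega^2)\frac{|g|^2+\sigma^2}{N}\le4D\,\frac{|g|^2+\sigma^2}{N}.$$

By smoothness, (1), and $\|\hat g\|^2\ge\frac12\|g\|^2-\nu^2$,

$$L\big(F(W_k)-F(W_{k+1})\big)\ge\tfrac12\|\hat g\|^2-\nu\|\hat g\|\ge\tfrac18\|g\|^2-\tfrac54\nu^2.$$

Take $N=\lceil160D(1+\sigma^2/\varepsilon^2)/\theta\rceil$. The conditional expectation of the right side is then at least $\theta(3|g|^2-\varepsilon^2)/32$. Summing over $\lceil16LH/(\theta\varepsilon^2)\rceil$ steps proves the claim. ∎

### A.3 Lower bound

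**Proof of Theorem 2.** Put

$$a=\frac\delta2,\qquad p=\frac{36\varepsilon^2}{36\varepsilon^2+\sigma^2},\qquad w=\frac{11\varepsilon}{pL}.$$

Let $h:\mathbb R\to\mathbb R$ vanish on $(-\infty,-w]$. Let $h'$ increase linearly from $0$ to $4\varepsilon$ on $[-w,0]$ and equal $4\varepsilon$ on $[0,\infty)$. For a unit vector $u$, define

$$F_u(W)=h\Big(a\sqrt{w^2+|W|^2}-\langle u,W\rangle\Big),\qquad f(W;\xi)=\frac\xi p\,F_u(W),$$

where $\xi\sim\mathrm{Bernoulli}(p)$. Bernoulli masking of this kind is used in [24].

**The instance is admissible.** We have $\nabla F_u=h'\cdot(a\widetilde W-u)$, where $\widetilde W=W/\sqrt{w^2+|W|^2}$ has norm at most one. Hence $h'/2\le|\nabla F_u|\le6\varepsilon$.

- The gradient of $F_u$ is Lipschitz with constant $(4\varepsilon/w)((1+a)^2+a)\le11\varepsilon/w=pL$. This gives Assumption 1.
- The variance is at most $36\varepsilon^2(1-p)/p=\sigma^2$.
- We have $F_u\ge0$ and $F_u(0)=h(aw)\le4\varepsilon w\le H$.
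- If $u$ has rank one, the tail of $\nabla F_u$ has norm at most $ah'\le\delta|\nabla F_u|$.

If $\langle u,W\rangle\le a|W|$, then $h'=4\varepsilon$ and $|\nabla F_u(W)|\ge2\varepsilon$. So success requires

$$\langle u,\widehat W\rangle>a|\widehat W|.\tag{12}$$

**Part (a).** We have $F_{Ou}=F_u(O^\top\cdot)$. An equivariant method therefore has the same success probability for every unit vector $u$, whatever its rank. We may thus draw $u$ uniformly from the sphere.

Condition on the method's random seed and on $\xi_1,\dots,\xi_Q$. A query with $\xi=0$ returns zero. The answer to a query with $\xi=1$ is determined by at most two inner products with $u$, which we reveal. Treat the output as one further inner product.

Orthonormalize these adaptively chosen vectors. Pad the list, if needed, to obtain $z_1,\dots,z_j$ with $j=\min\{d,2\sum_i\xi_i+1\}$. Given the first $i-1$ inner products, the component of $u$ orthogonal to $z_1,\dots,z_{i-1}$ is uniform on a sphere. By induction, $\mathbb E\langle u,z_i\rangle^2=1/d$.

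The output lies in the span of the $z_i$. By (12) and Markov's inequality, the success probability is at most $(2pQ+1)/(a^2d)$. For this to reach $1/2$ we need

$$2pQ\ge\delta^2d/8-1\ge\delta^2d/16.$$

**Part (b).** Take $u=u_1u_2^\top$, with independent uniform unit vectors $u_1$ and $u_2$. Then $\mathbb E\langle u,z\rangle^2=|z|^2/d$ for every $z$. The projection of $u$ onto an independent subspace of dimension at most $Q$ therefore has expected squared norm at most $Q/d$. By (12), the average success probability is at most $Q/(a^2d)$. Hence $Q\ge\delta^2d/8$. ∎

## B Limitations

The results are theoretical, and we report no experiments. The proof uses the constant noise level of IZO, and we do not know whether unmodified MeZO satisfies (5). The loss may rise during the initial phase. When $\delta$ is large, that phase can exceed a typical fine-tuning budget, and Theorem 2 shows that this cannot be avoided by an equivariant method.

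Our lower bound concerns the additive term only. It leaves a logarithmic gap and does not address the dependence on $\theta$. For fixed $\theta$, the leading term is the classical ZO-SGD rate in $r(m+n)$ variables, and we do not prove that this rate is optimal. See [25] for lower bounds on unstructured problems.
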